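\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\sech}{sech}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}

\title{A Universal Law for Residual Curvature in\\ Multi-Exponential Timescale Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Gauss--Newton standard error for an autocorrelation timescale omits the residual curvature of the fit. The natural remedy is to add exponential components until the residual is negligible. We prove that this remedy fails and determine the size of the failure. Suppose that the autocorrelation is a mixture of exponentials whose timescales fill a bounded range. The residual of the $n$-exponential projection vanishes geometrically, yet the $k$th eigenvalue of the residual curvature, relative to the Gauss--Newton matrix, converges to $\sech(kL)$. The constant $L$ is an explicit function of the range and does not otherwise depend on the mixing distribution. Gauss--Newton intervals therefore undercover every fitted timescale by a margin that persists as $n$ grows. For a hundredfold range, a nominal $95\%$ interval for a weighted average of the timescales has limiting coverage $78.2\%$. Under long memory, adding components makes the discrepancy worse. For a class of mixtures with autocorrelations decaying like $k^{-\beta}$, $1/2<\beta<1$, which includes fractionally integrated noise, the standard error of a weighted average is too small by a factor asymptotic to $8n/\{\pi^2(2\beta-1)\}$.
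\end{abstract}

\section{Introduction}
Timescales are commonly estimated by fitting exponentials to a sample autocorrelation function (ACF). When one exponential fits poorly, further components are added \cite{Zeraati2023}. The usual justification for Gauss--Newton (GN) standard errors is that the omitted part of the Hessian is proportional to the residual. This suggests that a sufficiently rich model makes them accurate.

Sim \cite{Sim2026} showed that the GN variance of Riegner et al.\ \cite{Riegner2026} can be incorrect to first order for a misspecified single-exponential fit, and gave a rule for the direction of the error. We ask whether the error disappears when the misspecification is fitted away. We study mixtures of first-order autoregressions observed with noise. This is a favorable class, because sums of exponentials approximate its autocorrelations very quickly.

The full-Hessian sandwich and the residual-curvature matrix are classical \cite{White1981,Hamilton1982}, and hierarchies of curvatures have been observed in exponential models \cite{Transtrum2011}. Least-squares approximation of exponential mixtures \cite{Kammler1979} is equivalent to Hardy-space rational approximation of Markov functions \cite{BW1993}. Baratchart, Stahl and Wielonsky \cite{BSW2001} related its Hessian to a Hankel operator. Under a Szeg\H{o} condition, they proved that the critical point is unique and nondegenerate for large orders. For finite mixtures, Flagg, Beattie and Gugercin \cite{Flagg2012} showed that the relative curvature eigenvalues lie in $(0,1)$ at a nondegenerate minimum. To our knowledge, the limiting values of these eigenvalues have not been determined, either for a bounded range of timescales or under long memory.

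We determine them in both cases. An exact representation shows that the size of the residual cancels from the relative curvature. Over a bounded range, what remains converges to an operator that depends only on the endpoints, and we diagonalize it. Under long memory, the leading eigenvalues approach one at rate $1/n$, with constants that depend only on the memory exponent. We then convert both laws into standard-error ratios and Wald coverage limits.

\section{Multi-exponential autocorrelation projection}
Let $(X_t)$ be stationary with ACF $\rho_k=\int x^k\,dG(x)$, where $G$ is a probability measure on $[0,1)$. An atom at zero represents white observation noise. Put $d\mu=x\,dG$ and $e_x=(x^{k-1})_{k\ge1}$, so that $\rho=(\rho_k)_{k\ge1}=\int e_x\,d\mu(x)$. Throughout, $\rho\in\ell^2$ and $\mu$ has infinite support. For $\theta=(c,p)$ with $c_j\ge0$ and $|p_j|<1$, define
\begin{equation}
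m(\theta)=\sum_{j=1}^n c_je_{p_j},\qquad S(\theta)=\|\rho-m(\theta)\|^2 .
\end{equation}
A minimizer of $S$ is a \emph{projection} of order $n$. Its \emph{nodes} $p_j$ give the timescales $\tau_j=-1/\log p_j$. A \emph{stationary fit} is any critical point with all $c_j>0$ and $p_1<\dots<p_n$.

Write $R=\rho-m(\theta)$ and let $J$ be the Jacobian of $m$. The GN and full curvatures are
\[
Q=J^\top J,\qquad A=\tfrac12\nabla^2S .
\]
The \emph{curvature eigenvalues} $\kappa_{n,1}\ge\kappa_{n,2}\ge\cdots$ are the nonzero eigenvalues of $Q^{-1}(Q-A)$. At a stationary fit they do not depend on the parametrization. The numbers $1/(1-\kappa_{n,k})$ generalize the standard-error ratio $q/A$ of \cite{Sim2026}.

We also use Fisher's coordinate $x=\tanh t$ and the unit vectors $\hat e_t=\sech(t)e_{\tanh t}$, for which
\begin{equation}\label{eq:fisher}
\langle\hat e_t,\hat e_s\rangle=\sech(t-s).
\end{equation}
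If $\rho$ and $m$ are written as mixtures of the $\hat e_t$, a common translation in $t$ preserves $S$, stationarity and the curvature eigenvalues. To permit such translations, the rest of this section allows any finite measure $\mu$ on $(-1,1)$ with infinite support and $\rho\in\ell^2$.

\subsection{Stationary fits and exact curvature}
Identify $v\in\ell^2$ with the function $v(z)=\sum_kv_kz^{k-1}$, so that $\langle v,e_x\rangle=v(x)$. At a stationary fit set
\begin{gather*}
\Pi(z)=\prod_j(1-p_jz),\qquad B(z)=\prod_j\frac{z-p_j}{1-p_jz},\\
H(z)=\int\frac{B(x)^2}{1-xz}\,d\mu(x),\qquad
\frac1{d_j}=\int\frac{B(x)^2}{(x-p_j)^2}\,d\mu(x).
\end{gather*}
The identities \eqref{eq:quad} below are forms of the classical interpolation conditions \cite{Meier1967,BW1993}.

\begin{proposition}[Curvature as a Hankel operator]\label{prop:hankel}
Projections exist and are stationary fits. At every stationary fit,
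\begin{equation}\label{eq:quad}
\int\frac{B(x)^2}{x-p_j}\,d\mu(x)=0,\qquad \frac1{d_j}=c_jB'(p_j)^2,\qquad R=B^2H .
\end{equation}
The curvature eigenvalues are the $n$ positive eigenvalues of
\begin{equation}\label{eq:hankel}
\cH_n=\int e_x\otimes e_x\,d\nu_n(x),\qquad \nu_n=\sum_jw_j\delta_{p_j},\qquad w_j=2d_jH(p_j).
\end{equation}
\end{proposition}
\begin{proof}
The columns of $J$ span the functions $P/\Pi^2$ with $\deg P\le2n-1$. Stationarity says that $\mu$ and $\sum_jc_j\delta_{p_j}$ give each of these functions the same integral. Apply this quadrature rule to
\[
\frac{B(x)^2}{x-p_j},\qquad \frac{B(x)^2}{(x-p_j)^2},\qquad \frac{1-B(z)^2B(x)^2}{1-xz}.
\]
The third function belongs to the span because $B(1/z)=1/B(z)$. This gives \eqref{eq:quad}. The first identity places every node in the interior of the convex hull of the support of $\mu$.

Since $R'(p_j)=0$, the only nonzero entries of $Q-A$ are $c_jR''(p_j)=2H(p_j)/d_j$, in the positions $(p_j,p_j)$. The function
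\begin{equation}\label{eq:dual}
\psi_j(z)=\frac{d_jB(z)^2}{z-p_j}
\end{equation}
lies in the span of $J$ and satisfies $\psi_j(p_i)=0$ and $c_i\psi_j'(p_i)=\mathbf1_{\{i=j\}}$. It is therefore the column of $JQ^{-1}$ indexed by $p_j$. As $|B|=1$ on the unit circle, $(Q^{-1})_{p_ip_j}=\langle\psi_i,\psi_j\rangle=d_id_j/(1-p_ip_j)$. Hence the curvature eigenvalues are those of the matrix
\begin{equation}\label{eq:M}
M_{ji}=\frac{2d_jH(p_i)}{1-p_ip_j},\qquad\text{and}\qquad
\cH_n(d_je_{p_j})=\sum_iM_{ji}\,d_ie_{p_i}.
\end{equation}

It remains to prove existence. By \eqref{eq:fisher}, the coefficients of the unit vectors are bounded along a minimizing sequence. Since $\hat e_t\to0$ weakly as $|t|\to\infty$, a weak limit has at most $n$ terms and minimizes $S$. If it had fewer than $n$ distinct nodes with positive coefficients, it would be a stationary fit of lower order. Then $R(x)>0$ away from its nodes, and adding a small multiple of $e_x$ would reduce $S$.
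\end{proof}

\subsection{A limit for the curvature weights}
The residual has the size of $Z=\int B^2\,d\mu$. The next lemma shows that $H$ is of order $Z$ and $\sum_jd_j$ is of order $1/Z$, so that $Z$ cancels from \eqref{eq:hankel}. It is a form of Rakhmanov's theorem for varying measures \cite{Lopez1989}. Appendix~\ref{app:local} proves the version needed here.

\begin{lemma}[Local limit]\label{lem:local}
Let measures $\mu^{(n)}$ on $[a,b]\subseteq[-1,1]$ converge in total variation to a measure whose absolutely continuous part has positive density almost everywhere on $[a,b]$. Take stationary fits to $\mu^{(n)}$ with $\sum_j(1-p_j^2)\to\infty$. Then the number of nodes in each subinterval of $[a,b]$ tends to infinity, and, weakly,
\[
\frac{B^2\,d\mu^{(n)}}{Z}\to\frac{dx}{\pi\sqrt{(x-a)(b-x)}},\qquad
Z\sum_jd_j\delta_{p_j}\to\frac{\sqrt{(x-a)(b-x)}}{2\pi}\,dx .
\]
\end{lemma}
It follows that $H(z)/Z\to\{(1-az)(1-bz)\}^{-1/2}$ locally uniformly on $(-1,1)$. Therefore, vaguely on $(-1,1)$,
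\begin{equation}\label{eq:nu}
\nu_n\to\nu,\qquad d\nu(x)=\frac1\pi\sqrt{\frac{(x-a)(b-x)}{(1-ax)(1-bx)}}\;\mathbf1_{[a,b]}(x)\,dx .
\end{equation}

\section{Limiting curvature over a bounded range of timescales}
\begin{assumption}[Bounded range]\label{ass:bounded}
The measure $G$ is carried by $\{0\}\cup[a,b]$, where $0\le a<b<1$. Its absolutely continuous part has positive density almost everywhere on $[a,b]$.
\end{assumption}
No smoothness is required, and atoms and singular parts are allowed. With $\mathbf K$ the complete elliptic integral of the first kind as a function of the modulus, put
\begin{equation}\label{eq:L}
\Lambda=\frac{(1+b)(1-a)}{(1-b)(1+a)},\qquad
L=\frac{2\pi\,\mathbf K(1/\Lambda)}{\mathbf K(\sqrt{1-\Lambda^{-2}})}.
\end{equation}
When the timescales are long compared with the sampling interval, $\Lambda$ is close to the ratio of the slowest to the fastest. For large $\Lambda$, $L\sim\pi^2/\log(4\Lambda)$.

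\begin{theorem}[Universal curvature spectrum]\label{thm:universal}
Under Assumption~\ref{ass:bounded}, every sequence of stationary fits of orders $n\to\infty$ satisfies
\[
\|R\|\le\frac1{\sqrt{1-b^2}}\Bigl(\frac{b-a}{1-ab}\Bigr)^{2n}.
\]
Nevertheless, for every fixed $k\ge1$,
\begin{equation}\label{eq:law}
\kappa_{n,k}\longrightarrow\sech(kL),\qquad
\frac{\det A}{\det Q}\longrightarrow\prod_{i=1}^\infty\{1-\sech(iL)\}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:quad}, $\|R\|=\|H\|\le Z/\sqrt{1-b^2}$. Each factor of $B$ has modulus at most $(b-a)/(1-ab)$ on $[a,b]$, which gives the residual bound.

The nodes lie in $[a,b]$, so Lemma~\ref{lem:local} applies. The map $x\mapsto e_x\otimes e_x$ is continuous in trace norm on $[a,b]$. By \eqref{eq:nu}, $\cH_n$ converges in trace norm to $\cH=\int e_x\otimes e_x\,d\nu$. The eigenvalues and the determinant $\det(I-\cH_n)=\det A/\det Q$ therefore converge. The nonzero spectrum of $\cH$ is that of the kernel $1/(1-xy)$ on $L^2(\nu)$, which we now compute.

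In Fisher's coordinate, with $a=\tanh t_a$ and $b=\tanh t_b$,
\[
\cH=\frac1\pi\int_{t_a}^{t_b}\{\tanh(t-t_a)\tanh(t_b-t)\}^{1/2}\,\hat e_t\otimes\hat e_t\,dt .
\]
By translation we may take $[a,b]=[-r,r]$, where $\Lambda=(1+r)^2/(1-r)^2$. The Schwarz--Christoffel integral
\[
\vartheta(z)=\frac{\pi}{2\mathbf K(r^2)}\int_{-r}^z\frac{dx}{\sqrt{(r^2-x^2)(1-r^2x^2)}}
\]
maps the upper half-plane onto a rectangle of width $\pi$ and height $\pi\mathbf K(\sqrt{1-r^4})/\{2\mathbf K(r^2)\}$. Two Landen transformations show that this height is $L$. The points $-r,r,1/r,-1/r$ map to $0,\pi,\pi+iL,iL$. Substitution of $1/x$ for $x$ in the integral gives $\vartheta(1/x)=\vartheta(x)+iL$ for $-r<x<r$.

Define $E_k(z)=\sin\{k\vartheta(z)\}/\sqrt{r^2-z^2}$, with the root positive on $(-r,r)$. This function is analytic in the upper half-plane, continuous up to the real axis, and $O(1/|z|)$ at infinity. It is real on $(-1/r,1/r)$, because numerator and denominator are both imaginary for real $z$ with $r<|z|<1/r$. On the rest of the axis,
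\[
\operatorname{Im}E_k(1/x)=\frac{x\,\sin\{k\vartheta(x)\}\cosh(kL)}{\sqrt{1-r^2x^2}},\qquad -r<x<r .
\]
Insert this in Cauchy's formula $E_k(z)=\pi^{-1}\int_{\mathbb R}\operatorname{Im}E_k(y)\,(y-z)^{-1}dy$ and put $y=1/x$. The result is
\[
E_k(z)=\cosh(kL)\int\frac{E_k(x)}{1-xz}\,d\nu(x).
\]
Thus $E_k$ is an eigenfunction with eigenvalue $\sech(kL)$. Finally, $d\nu/d\vartheta$ is a constant multiple of $r^2-x^2$. The $E_k$ therefore correspond to the sine basis of $L^2(0,\pi)$ and form a complete orthogonal system.
\end{proof}

\subsection{An exactly solvable mixture}
The following example shows that the limit can be accurate with two or three components.

\begin{proposition}[Exact spectrum at every order]\label{prop:exact}
Let $\mu$ be a multiple of the arcsine law on $[a,b]\subset(0,1)$. For every $n$ there is a stationary fit with
\begin{equation}\label{eq:exact}
\kappa_{n,k}=\frac{\sum_{i\in\mathbb Z}\sech\{(k+2ni)L\}}{\sum_{i\in\mathbb Z}\sech(2niL)},\qquad k=1,\dots,n .
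\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:exact}. For fixed $k$, the difference from $\sech(kL)$ is $O(e^{-2nL})$.

\subsection{The unit-amplitude normalization}
The model $m_k=\sum_jc_jp_j^k$ with $\sum_jc_j=1$ forces the fitted ACF to equal one at lag zero. For $n=1$ it is the model of \cite{Riegner2026,Sim2026}. This constraint does not change the law.

\begin{proposition}[Constrained fits]\label{prop:pinned}
Under Assumption~\ref{ass:bounded} with $a=0$, the limits \eqref{eq:law} hold for every sequence of constrained stationary fits, with $Q$ and $A$ restricted to the constraint.
\end{proposition}
\begin{proof}
Include lag zero, where the residual vanishes. The target is then $\int e_x\,dG$ and the model is $\sum_jc_je_{p_j}$. With a Lagrange multiplier $\xi$, the fit is an unconstrained stationary fit to $G+\xi\delta_0$. The identity $R=B^2H$ does not require a positive measure, and at $z=0$ it gives
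\[
\xi=\frac{B(0)^2\int B^2\,dG}{1-B(0)^4}\ge0 .
\]
Hence the nodes lie in $(0,b)$, $|B(0)|\le b^n$, and $\xi\to0$. Lemma~\ref{lem:local} applies to $G+\xi\delta_0$, so $\cH_n\to\cH$ in trace norm.

The constraint restricts the span of $J$ to functions vanishing at zero. Evaluation at zero is represented in that span by $1-B(0)^2B^2$, whose squared norm is $1-B(0)^4$. The Gram matrix of the $\psi_j$ therefore loses the rank-one term $\psi_i(0)\psi_j(0)/\{1-B(0)^4\}$. The symmetrized form of $M$ changes in trace norm by
\[
\frac{B(0)^4}{1-B(0)^4}\sum_j\frac{w_j}{p_j^2}\le\frac{b^{4n-2}}{1-b^{4n}}\sum_jw_j\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Curvature under long memory}
Long memory arises when the mixing distribution reaches $x=1$ \cite{Granger1980}. Write $d\mu=g(t)\sech(t)\,dt$, so that $\rho=\int\hat e_t\,g(t)\,dt$.

\begin{assumption}[Long memory]\label{ass:long}
For some $t_0\ge0$, the weight $g$ vanishes on $(-\infty,t_0)$ and is positive and twice continuously differentiable on $(t_0,\infty)$. The function $\ell=g'/g$ is nonincreasing. For some $\beta\in(1/2,1)$,
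\[
|\ell(t)+2\beta-1|+|\ell'(t)|=o(1/t)\qquad(t\to\infty).
\]
\end{assumption}
Under this assumption $\rho_k=k^{-\beta+o(1)}$. If $G$ is a $\mathrm{Beta}(\gamma,\beta)$ law, with or without added white noise, then $g(t)\propto\tanh^\gamma(t)\,e^{(1-\beta)t}\sech^\beta(t)$ and the assumption holds. The case $\mathrm{Beta}(d,1-2d)$ is the ACF of fractionally integrated noise with $0<d<1/4$.

\begin{theorem}[Long-memory curvature law]\label{thm:long}
Under Assumption~\ref{ass:long}, every sequence of projections of orders $n\to\infty$ satisfies, for each fixed $k\ge1$,
\begin{equation}\label{eq:longlaw}
n(1-\kappa_{n,k})\longrightarrow\frac{\pi^2(2\beta-1)k^2}{8}.
\end{equation}
The slowest fitted timescale satisfies $\log\tau_n\sim2\pi\sqrt{n/(2\beta-1)}$.
\end{theorem}
\begin{proof}
Write $p_n=\tanh Y$. Appendix~\ref{app:long} proves that $Y\to\infty$ and that
\begin{equation}\label{eq:two}
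n\sim\frac{(2\beta-1)Y^2}{\pi^2},\qquad Y^2(1-\kappa_{n,k})\to\frac{\pi^4k^2}{8}.
\end{equation}
Since $\log\tau_n=2Y+O(1)$, both assertions follow.
\end{proof}

The second relation in \eqref{eq:two} agrees to leading order with \eqref{eq:law} evaluated at $\Lambda=\tau_n$. One formula thus describes both regimes in terms of the range of the fitted timescales. It cannot be deduced from Theorem~\ref{thm:universal}, because Lemma~\ref{lem:local} has no error rate, whereas $1-\kappa_{n,k}$ is of order $1/n$. The proof combines the lemma with two exact identities that come from translation invariance.

\section{Standard-error ratios and Wald coverage}
Now let $(X_t)$ be Gaussian with normalized spectral density $f$, and let $\widehat\rho_k$ be the biased sample ACF from $T$ observations. Take a lag window $K_T<T$ with $K_T/\log T\to\infty$. This includes the default $\lfloor T/100\rfloor$ discussed in \cite{Sim2026}.

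Fix $n$ and a projection $\theta^\star$ with $\kappa_{n,1}<1$, as holds for large $n$ under either assumption. Let $\widehat\theta$ minimize $\sum_{k\le K_T}\{\widehat\rho_k-m_k(\theta)\}^2$ over a compact neighborhood in which $\theta^\star$ is the only minimizer of $S$. As $T\to\infty$,
\begin{gather}
\sqrt T(\widehat\theta-\theta^\star)\xrightarrow{d}N(0,A^{-1}\Omega A^{-1}),\label{eq:clt}\\
y^\top\Omega y=V(Jy),\qquad
V(v)=4\pi\int_{-\pi}^\pi\Bigl\{\sum_{k\ge1}v_k(\cos k\omega-\rho_k)\Bigr\}^2f(\omega)^2\,d\omega .\notag
\end{gather}
The standard argument is given in Appendix~\ref{app:clt}. The GN formula uses $Q^{-1}\Omega Q^{-1}$ instead.

For nonzero $u\in\mathbb R^n$, let $\cR_n(u)$ be the ratio of the full to the GN standard error of $\sum_ju_j\widehat p_j$. With a consistent estimate of $\Omega$, the GN Wald interval of nominal level $1-\alpha$ has limiting coverage $2\Phi\{z_{1-\alpha/2}/\cR_n(u)\}-1$. By the delta method, each individual timescale and each weighted average of timescales corresponds to some $u\ge0$.

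\begin{theorem}[Persistent undercoverage]\label{thm:wald}
There is a vector $u^{(n)}$ with positive entries, not depending on $\Omega$, such that $\cR_n(u^{(n)})=1/(1-\kappa_{n,1})$. Consequently,
\[
\cR_n(u^{(n)})\to\frac{\cosh L}{\cosh L-1}
\qquad\text{and}\qquad
\cR_n(u^{(n)})\sim\frac{8n}{\pi^2(2\beta-1)}
\]
under Assumptions~\ref{ass:bounded} and~\ref{ass:long}, respectively. Under Assumption~\ref{ass:bounded}, there is also $\delta>0$ such that $\cR_n(u)\ge1+\delta$ for all large $n$ and all nonzero $u\ge0$.
\end{theorem}
\begin{proof}
The identity $A^{-1}=Q^{-1}+Q^{-1}(Q-A)A^{-1}$ shows that the rows of $A^{-1}$ indexed by $p$ are $(I-M)^{-1}$ times those of $Q^{-1}$. The matrix $M$ has positive entries. Take $u^{(n)}$ to be its left Perron vector and apply Theorems~\ref{thm:universal} and~\ref{thm:long}.

For the last assertion, let $u\ge0$ vary with $n$, normalized by $\sum_ju_jd_j=1$. Put $v_n=\sum_ju_jd_je_{p_j}$ and define a linear map by $Ue_{p_j}=B^2/(z-p_j)$. By \eqref{eq:dual} and \eqref{eq:M},
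\[
\cR_n(u)^2=\frac{V\{U(I-\cH_n)^{-1}v_n\}}{V(Uv_n)} .
\]
For $v$ in the span of the $e_{p_j}$, \eqref{eq:quad} gives $\langle Uv,\rho\rangle=0$, and $z(Uv)(z)=B(z)^2\overline{v(z)}$ at $z=e^{i\omega}$. Hence
\[
V(Uv)=2\pi\int|v|^2f^2\,d\omega+2\pi\operatorname{Re}\int B^4\,\bar v^2f^2\,d\omega .
\]
Here $f$ is bounded, $|B|=1$, and each Fourier coefficient of $B^4$ tends to zero. The second term therefore vanishes along any sequence that converges in $\ell^2$. The first term equals $\sum_{k,l}v_kv_lC(k-l)$, where $C(d)=\sum_{h\in\mathbb Z}\rho_h\rho_{h+d}\ge0$ and $C(0)>0$.

The $v_n$ lie in the closed convex hull of $\{e_x:a\le x\le b\}$, which is compact. Along a subsequence, $v_n\to v$ and $(I-\cH_n)^{-1}v_n\to v+\cH v+\cH^2v+\cdots$. The vector $v$ is nonzero with nonnegative entries, and every later term has positive entries. Every limit point of $\cR_n(u)$ thus exceeds one, which proves the assertion.
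\end{proof}

The ratio of the volumes of the full and GN Wald ellipsoids for $\theta^\star$ is $\det Q/\det A$, whatever $\Omega$ may be. Its limit is given by \eqref{eq:law}. Table~\ref{tab:law} evaluates these expressions.

\begin{table}[ht]\centering\small
\caption{Rounded values of the closed-form expressions. Standard-error ratios are $1/(1-\kappa_{n,1})$, with $n=2,3$ taken from \eqref{eq:exact}. The volume ratio and the coverage of a nominal $95\%$ GN interval for the contrast $u^{(n)}$ are limits as $n\to\infty$.}\label{tab:law}
\begin{tabular}{rcccccc}\toprule
&&\multicolumn{3}{c}{Standard-error ratio}&&\\
$\Lambda$&$\sech L$&$n=2$&$n=3$&$n\to\infty$&Volume ratio&GN coverage (\%)\\\midrule
10&0.137&1.16&1.16&1.16&1.17&90.9\\
30&0.250&1.34&1.33&1.33&1.39&85.8\\
100&0.371&1.62&1.59&1.59&1.75&78.2\\
1000&0.557&2.49&2.28&2.26&3.00&61.5\\\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
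\subsection{Implications for timescale inference}
A small residual does not justify the GN variance. Each added exponential shrinks the residual, but it also makes the model bend more sharply in its least determined directions. Over a bounded range the two effects balance, and \eqref{eq:law} gives the result. For fractionally integrated noise, the standard-error ratio grows like $8n/\{\pi^2(1-4d)\}$ and the corresponding coverage tends to zero. The full-curvature correction of \cite{Sim2026} is therefore needed however good the fit appears.

The laws also describe computation. The Jacobian of the GN iteration at a stationary fit is $Q^{-1}(Q-A)$, and the same eigenvalues govern the iterative rational Krylov algorithm of model reduction \cite{Flagg2012}. The local convergence factor tends to $\sech L$ over a bounded range. Under long memory it is $1-\pi^2(2\beta-1)/(8n)+o(1/n)$.

\subsection{Limitations}
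The coverage statements let $T\to\infty$ first and $n\to\infty$ second. They do not give the series length needed to resolve $n$ components, and they assume a consistent estimate of $\Omega$. Short fixed lag windows, oscillatory autocorrelations, and mixing distributions with gaps are not covered. The long-memory law assumes free amplitudes, a log-concave weight and a square-summable ACF.

\subsection{Conclusion}
When timescales fill an interval, residual curvature cannot be removed by adding exponentials. Its relative spectrum tends to $\{\sech(kL)\}$, whatever the mixing density. Under long memory, the resulting standard-error ratio grows linearly with the number of components.

\appendix
\section{Orthogonal polynomials and Gaussian calculations}
\subsection{The local limit}\label{app:local}
We prove Lemma~\ref{lem:local}, using the H\"older argument of M\'at\'e, Nevai and Totik \cite{MNT1985}. Let $\mu$ denote the limiting measure.

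The hypothesis on the nodes implies $B\to0$ locally uniformly in the disk. For a real polynomial $F$, the orthogonal projection of $F$ on the subspace $B\ell^2$ is $BF_B$, where $F_B$ is the analytic part of $\bar BF$. This is a polynomial of degree at most $\deg F$, and its coefficients tend to zero with the Taylor coefficients of $B$. The difference $F-BF_B$ lies in the span of the $e_{p_j}$, so it equals $P/\Pi$ with $\deg P<n$. Thus $F$ is approximated uniformly on $[-1,1]$ by functions that the quadrature rule integrates exactly. The case $F=1$ bounds $\sum_jc_j$, and the general case gives $\sum_jc_j\delta_{p_j}\to\mu$ weakly. This proves the assertion about the nodes.

Fix $k$ and choose $k$ nodes in a fixed compact subinterval of $(a,b)$. Let $\Pi_0$ be the product of their factors in $\Pi$. Applying the preceding approximation to $F\Pi_0$ with the remaining nodes shows that we may require $\deg P<n-k$. The arcsine law equals $F_*^2\mu$ for some $F_*\in L^2(\mu)$, and polynomials are dense in $L^2(\mu)$. Put $\widetilde\mu_n=\mu^{(n)}/\Pi^2$. A diagonal argument gives polynomials $P_n$ of degree less than $n-k$ such that $P_n^2\widetilde\mu_n$ converges to the arcsine law in total variation.

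Map $[a,b]$ affinely to $[-2,2]$, write the new variable as $2\cos\omega$, and lift $\widetilde\mu_n$ to a symmetric probability measure $\sigma_n$ on the circle. Up to a constant, $P_n^2$ becomes a trigonometric polynomial $W_n\ge0$ of degree at most $2(n-k)$, with $W_n\sigma_n\to d\omega/2\pi$ in total variation. In this paragraph, densities and unmarked integrals refer to $d\omega/2\pi$. Let $\varphi_N$ and $\alpha_N$ be the orthonormal polynomials and Verblunsky coefficients of $\sigma_n$. For $N\ge2(n-k)$, the Bernstein--Szeg\H{o} formula gives $\int W_n|\varphi_N|^{-2}=\int W_n\,d\sigma_n$. Also $\int|\varphi_{N+1}|^2\sigma_n'\le1$. By H\"older's inequality,
\[
\int(W_n\sigma_n')^{1/4}\le\Bigl(\int\Bigl|\frac{\varphi_N}{\varphi_{N+1}}\Bigr|\Bigr)^{1/2}\Bigl(\int W_n\,d\sigma_n\Bigr)^{1/4}.
\]
The left side and the last factor tend to one. The inner function $z\varphi_N/\varphi_N^*$ vanishes at zero and so preserves Lebesgue measure. The Szeg\H{o} recursion then gives
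\[
\int\Bigl|\frac{\varphi_N}{\varphi_{N+1}}\Bigr|=\int\frac{\sqrt{1-\alpha_N^2}}{|1-\alpha_Ne^{i\omega}|}.
\]
The right side is continuous in $\alpha_N$, is less than one unless $\alpha_N=0$, and vanishes as $|\alpha_N|\to1$. Hence $\sup_{N\ge2(n-k)}|\alpha_N|\to0$.

The recurrence coefficients of $\widetilde\mu_n$ on $[-2,2]$ obey the Geronimus relations \cite[Theorem~13.1.7]{Simon2005},
\[
a_{i+1}^2=(1-\alpha_{2i-1})(1-\alpha_{2i}^2)(1+\alpha_{2i+1}),\qquad
b_{i+1}=(1-\alpha_{2i-1})\alpha_{2i}-(1+\alpha_{2i-1})\alpha_{2i-2}.
\]
Since $k$ was arbitrary, on the original scale $a_{n+i}\to(b-a)/4$ and $b_{n+i}\to(a+b)/2$ for every fixed $i\in\mathbb Z$.

Let $O_i$ be the orthonormal polynomials of $\widetilde\mu_n$. The stationary fit is the Gauss rule for this measure, with weights $\widetilde c_j=c_j/\Pi(p_j)^2$. Therefore $B^2\mu^{(n)}/Z=O_n^2\widetilde\mu_n$, the spectral measure of the Jacobi matrix at coordinate $n$. Its moments converge to those of a constant two-sided Jacobi matrix, which are the arcsine moments. By \eqref{eq:quad} and the Christoffel--Darboux formula,
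\[
Zd_j=\frac1{\widetilde c_jO_n'(p_j)^2}=a_n^2\,\widetilde c_jO_{n-1}(p_j)^2 .
\]
Thus $Z\sum_jd_j\delta_{p_j}$ is $a_n^2$ times the spectral measure of the $n\times n$ truncation at its last coordinate. That spectral measure converges in moments to the semicircle law on $[a,b]$. Multiplication by $(b-a)^2/16$ gives the stated limit. \qed

\subsection{The arcsine mixture}\label{app:exact}
We prove Proposition~\ref{prop:exact}. For an arcsine law, $g(t)\propto\{\sinh(t-t_a)\sinh(t_b-t)\}^{-1/2}$. This form is preserved by translation, so take $d\mu=dx/(\pi\sqrt{r^2-x^2})$.

Choose $\epsilon\in(0,1)$ with $\mathbf K(\sqrt{1-\epsilon^4})/\mathbf K(\epsilon^2)=2nL/\pi$, and put $\Delta=2\mathbf K(\epsilon^2)/\pi$. We use two classical facts \cite{Akhiezer1990}. First, $\Delta=\sum_{i\in\mathbb Z}\sech(2niL)$. Second, Zolotarev's function $B=\pm\epsilon\operatorname{cd}(n\Delta\vartheta;\epsilon^2)$ is a Blaschke product of degree $n$. It covers $[-\epsilon,\epsilon]$ exactly $n$ times on $[-r,r]$. Its zeros $p_j$ satisfy $\vartheta(p_j)=\vartheta_j=(j-\frac12)\pi/n$ and $|B'(p_j)|=\epsilon n\Delta\vartheta'(p_j)$.

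Off $[-r,r]$, let $y$ be the solution of $y+1/y=2B/\epsilon$ with $|y|<1$. Comparison of jumps across $[-r,r]$ and of values at infinity gives
\[
\int\frac{B(x)^2}{z-x}\,d\mu(x)=\frac{\epsilon^2\{1+y(z)^2\}}{2\sqrt{z^2-r^2}} .
\]
At $p_j$ we have $y^2=-1$, so the first identity in \eqref{eq:quad} holds. The $p_j$ are therefore the Gauss nodes of $\mu/\Pi^2$ and define a stationary fit. Differentiating at $p_j$, and using $y(1/p_j)=0$, we obtain
\[
\frac1{d_j}=\frac{\epsilon^2n\Delta\vartheta'(p_j)}{\sqrt{r^2-p_j^2}},\qquad
H(p_j)=\frac{\epsilon^2}{2\sqrt{1-r^2p_j^2}},\qquad
w_j=\frac{\pi}{n\Delta}\,\frac{d\nu}{d\vartheta}(p_j).
\]
The eigenfunction expansion from Theorem~\ref{thm:universal} now yields
\[
\frac{\sqrt{w_iw_j}}{1-p_ip_j}=\frac{2}{n\Delta}\sum_{l\ge1}\sech(lL)\sin(l\vartheta_i)\sin(l\vartheta_j).
\]
The vectors $(\sin k\vartheta_j)_j$, $1\le k\le n$, are orthogonal. Their squared norms are $n/2$ for $k<n$ and $n$ for $k=n$. Frequency $l$ gives the $k$th vector, up to sign, when $l\equiv\pm k\pmod{2n}$, and gives zero when $2n$ divides $l$. Collecting terms gives the values in \eqref{eq:exact}. They are in decreasing order, because the periodized hyperbolic secant is a multiple of Jacobi's function $\operatorname{dn}$, which decreases over a half-period. \qed

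\subsection{The sampling limit}\label{app:clt}
Take $\operatorname{Var}X_t=1$. By Gaussian fourth-moment factorization, each lag-product average with known mean has variance at most $2T^{-1}\sum_{h\in\mathbb Z}\rho_h^2$ and bias at most $k/T$. Centering changes it by $O(T^{-1}\sum_{|h|<T}\rho_h)=o(T^{-1/2})$ in mean absolute value, uniformly in $k$.

The terms $m_k(\theta)$ and their derivatives decay geometrically, uniformly on the compact parameter set. Hence the sample criterion, up to an additive constant, converges to $S$ uniformly in probability, together with two derivatives. Lags beyond $K_T$ contribute $o(T^{-1/2})$ to the score. Consistency and a Taylor expansion give
\[
\sqrt T(\widehat\theta-\theta^\star)=A^{-1}\sum_{k\le K_T}\nabla m_k(\theta^\star)\sqrt T(\widehat\rho_k-\rho_k)+o_p(1).
\]
For a purely nondeterministic Gaussian process with square-integrable spectral density, finitely many sample autocorrelations are jointly asymptotically normal with Bartlett's covariance $V$ \cite{Hannan1976}. This applies here, since $f\ge(2\pi)^{-1}\int(1-x)(1+x)^{-1}dG>0$. The moment bounds make the tail of the sum uniformly negligible, which proves \eqref{eq:clt}. Positivity of $f$ also makes $\Omega$ positive definite.

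\section{Long-memory calculations}\label{app:long}
We prove \eqref{eq:two}. Put $\lambda=2\beta-1\in(0,1)$, $p_j=\tanh t_j$ and $Y=t_n$. Constants $c,C>0$ do not depend on $n$. A relation holds \emph{in the bulk} if it holds along every sequence with $s\to\infty$ and $Y-s\to\infty$. Equivalently, its error is uniformly small on $[D,Y-D]$ when $D$ is large.

In Fisher's coordinate $B(t)=\prod_j\tanh(t-t_j)$. Define
\[
d\eta=B^2g\,dt,\qquad h(t)=\int\sech(t-s)\,d\eta(s),\qquad h_j=h(t_j),\qquad
\Gamma_j=\int\frac{\cosh(t-t_j)}{\sinh^2(t-t_j)}\,d\eta(t).
\]
Then \eqref{eq:quad} gives
\begin{equation}\label{eq:orth}
\int\frac{d\eta(t)}{\sinh(t-t_j)}=0,\qquad\langle R,\hat e_t\rangle=B(t)^2h(t).
\end{equation}
Moreover, $H(p_j)=h_j\cosh t_j$ and, by \eqref{eq:orth}, $1/d_j=\Gamma_j\cosh^3t_j$. The curvature eigenvalues are therefore those of
\[
\cK u(t)=\int\sech(t-s)u(s)\,d\widetilde\nu(s)\quad\text{on }L^2(\widetilde\nu),\qquad
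\widetilde\nu=\sum_j\frac{2h_j}{\Gamma_j}\delta_{t_j}.
\]
At a minimum $\kappa_{n,1}\le1$. Thus $\int\sech^2(t-s)\,d\widetilde\nu(s)=\langle\hat e_t,\cH_n\hat e_t\rangle\le1$, and $\widetilde\nu$ has bounded mass on unit intervals. We will repeatedly use the fact that the logarithm of a positive mixture of translates of $\sech$ is $1$-Lipschitz.

\subsection{Local behavior of the fit}
As $s\to\infty$, $g(s+t)/g(s)\to e^{-\lambda t}$, with the bound $\max(1,e^{-\lambda t})$. Since $\lambda<1$, the measures $g(s+t)\sech(t)\,dt/g(s)$ converge in total variation. Lemma~\ref{lem:local} therefore applies on $[-1,1]$ to the fit translated by $s$, provided that
\[
\Sigma(s)=\sum_j\sech^2(t_j-s)\to\infty .
\]
Without translation, it applies on $[\tanh t_0,1]$ if $\Sigma(0)\to\infty$. There are no nodes beyond $Y$, so the first assertion of the lemma forces $Y\to\infty$ and $\Sigma(Y)\le C$.

Suppose that $s\ge t_0+2$ and that $\Sigma(s)$ is bounded. Since $\int_{s-1}^{s+1}\log\coth^2(t-t_j)\,dt\le C\sech^2(t_j-s)$, Jensen's inequality gives $\int_{s-1}^{s+1}B^2\ge c$. Consequently $h(s)\ge cg(s)$ and $\sup_tB(t)^2h(t)\ge cg(s)$. Also $h(s)\le\langle\rho,\hat e_s\rangle\le Cg(s)$. In particular, $h(Y)\asymp g(Y)$.

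We now use global optimality. Let $c_*\hat e_Y$ be the last component of the fit. Replace it by $\varepsilon\hat e_t$, where $\varepsilon=B(t)^2h(t)$. By \eqref{eq:orth}, $S$ changes by at most $c_*^2-\varepsilon^2$. Therefore
\[
B(t)^2h(t)\le c_*\le\langle m,\hat e_Y\rangle=\langle\rho,\hat e_Y\rangle\le Cg(Y)\qquad\text{for all }t .
\]
A bound on $\Sigma(s)$ thus implies $g(s)\le Cg(Y)$, and hence a bound on $Y-s$. So $\Sigma(s)\to\infty$ in the bulk and at each fixed $s$.

Lemma~\ref{lem:local} and \eqref{eq:nu} now give, in the bulk,
\begin{equation}\label{eq:bulk}
\frac{\sech(t)\,\eta(s+dt)}{h(s)}\to\frac{\sech(t)\,dt}{\pi}\ \text{ weakly},\qquad
\widetilde\nu(s+dt)\to\frac{dt}\pi\ \text{ vaguely}.
\end{equation}
In particular, $h(s+t)/h(s)\to1$ and $h'(s+t)/h(s)\to0$ locally uniformly. Without translation, $\widetilde\nu$ converges vaguely to $\pi^{-1}\tanh^{1/2}(t-t_0)\,dt$ on $(t_0,\infty)$.

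\subsection{A positive supersolution and the density of nodes}
Put $\Psi(t)=2\sum_jh_j\sech(t-t_j)$ and $F_j(t)=B(t)^2/\sinh(t-t_j)$. With $u_i=t-t_i$, partial fractions give
\[
\frac{F_j'}{B^2}=\frac{\cosh u_j}{\sinh^2u_j}-2\sum_i\sech(t_i-t_j)\sech u_i+\sum_i\frac{C_{ij}}{\sinh u_i}
\]
for some numbers $C_{ij}$. By \eqref{eq:orth}, $\int F_j'g\,dt=\Gamma_j-\Psi(t_j)$ and $\int F_jg\,dt=0$. Integration by parts, with $dg=\ell g\,dt+g(t_0+)\delta_{t_0}$, yields
\[
\zeta(t_j):=\Gamma_j-\Psi(t_j)=\int F_j\,\{\ell(t_j)g\,dt-dg\}\ge0 .
\]
The sign holds because both factors have the sign of $t-t_j$. The definition of $\widetilde\nu$ then gives our first exact identity,
\begin{equation}\label{eq:super}
\Psi=\cK\Psi+\cK\zeta\ge\cK\Psi .
\end{equation}

In the bulk, $\Psi(s+\cdot)/\Psi(s)$ has locally uniform subsequential limits. By \eqref{eq:bulk}, \eqref{eq:super} and Fatou's lemma, each limit is positive, continuous and superharmonic for the random walk with step density $\pi^{-1}\sech$. This walk is recurrent, so supermartingale convergence shows that the limit is constant. Thus $\Psi(s+t)/\Psi(s)\to1$. Together with the corresponding fact for $h$, this gives, for every $\varepsilon>0$,
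\begin{equation}\label{eq:slow}
\frac{h(t)}{h(s)}+\frac{\Psi(t)}{\Psi(s)}\le C_\varepsilon e^{\varepsilon|t-s|},\qquad s,t\in[t_0,Y].
\end{equation}

Consider the probability measure
\[
P_s=\frac2{\Psi(s)}\sum_jh_j\sech(t_j-s)\,\delta_{t_j-s}.
\]
It dominates $\sech(t)\Psi(s+t)\widetilde\nu(s+dt)/\Psi(s)$, whose vague limit has mass one. Hence $P_s\to\pi^{-1}\sech(t)\,dt$ weakly in the bulk. Set $N(s)=\Psi(s)/\{2\pi h(s)\}$. Then $N(s)^{-1}\sum_j\delta_{t_j-s}\to dt$ vaguely, and $N(s)\to\infty$ by Lemma~\ref{lem:local}.

To evaluate $N$, write
\[
-\frac{\log B(s+t)^2}{N(s)}=\pi\int\log\coth^2(t-u)\,\frac{h(s)\cosh u}{h(s+u)}\,dP_s(u).
\]
After averaging over $|t|\le1$, the integrand is uniformly bounded. The average therefore converges to $\int\log\coth^2u\,du=\pi^2/2$. Truncating the logarithmic kernel shows that the minimum over $|t|\le1$ has lower limit at least $\pi^2/2$. These two facts and Jensen's inequality give $\log\int_{s-1}^{s+1}B^2\sim-\pi^2N(s)/2$.

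By \eqref{eq:bulk}, the last integral is comparable to $h(s)/g(s)$. By \eqref{eq:slow} and $h(Y)\asymp g(Y)$, its logarithm is asymptotic to $-\lambda(Y-s)$. Hence, in the bulk,
\begin{equation}\label{eq:taper}
N(s)\sim\frac{2\lambda}{\pi^2}(Y-s).
\end{equation}
A linear taper of this kind is familiar in uniform rational approximation \cite{TNW2021}.

Since $\Sigma\le CN$, the interval $[t_0,D]$ contains $O(Y)$ nodes for fixed large $D$. The interval $[Y-D,Y]$ contains $O(1)$ nodes. Summing \eqref{eq:taper} gives $n\sim\lambda Y^2/\pi^2$, the first part of \eqref{eq:two}. It also follows that $h\le C\Psi$ on $[t_0,Y]$.

\subsection{A conservation law and the profile of the supersolution}
Write $dg=-\lambda g\,dt+d\chi$, where $\chi\ge0$ because $\ell\ge-\lambda$. Put $\varrho(t)=\int\sech(t-s)B(s)^2\,d\chi(s)$. Integration by parts in the definition of $h$ gives
\begin{equation}\label{eq:balance}
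h'+\lambda h-\varrho=\sum_jA_j,\qquad A_j(t)=\int\frac{4\sech(t-s)}{\sinh2(s-t_j)}\,d\eta(s).
\end{equation}
With $u=t-t_j$ and $v=s-t_j$, we have the elementary identities
\begin{align*}
\frac{\sech(u-v)}{\sinh v\cosh v}&=\frac{\sech u}{\sinh v}+\frac{\sech v-\sech u\,\sech(u-v)}{\sinh u},\\
2\sech(u-v)\Bigl(\frac1{\sinh2u}+\frac1{\sinh2v}\Bigr)&=\frac{\sech u}{\sinh v}+\frac{\sech v}{\sinh u}.
\end{align*}
Together with \eqref{eq:orth}, they give
\begin{equation}\label{eq:conserve}
A_j(t)=\frac{2\{h_j-h(t)\sech(t-t_j)\}}{\sinh(t-t_j)},\qquad\int A_j\,d\eta=0 .
\end{equation}
The last equality is our second exact identity. The formula for $A_j$ shows that $|A_j(t)|\le Ch_j\sech(t-t_j)$. Hence $\varrho\le C\Psi$ on $[t_0,Y]$.

Split the integrals defining $\varrho(t)$ and $\zeta(t)$ at $t/2$, with $t$ a node in the second case. The parts above $t/2$ are $o(1/t)h(t)$ by Assumption~\ref{ass:long}. The parts below are at most $Ce^{-t/2}\varrho(t/2)$. By \eqref{eq:slow}, for large $t\le Y$,
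\begin{equation}\label{eq:small}
\varrho(t),\ \zeta(t)\le o(1/t)\,h(t)+Ce^{-t/3}\Psi(t).
\end{equation}

Define $I(s)=\sum_j\int_s^\infty A_j\,d\eta$. By \eqref{eq:conserve},
\[
I(s)=\sum_{t_j\le s}\int_s^\infty A_j\,d\eta-\sum_{t_j>s}\int_{-\infty}^sA_j\,d\eta .
\]
After division by $h(s)\Psi(s)$, this is an integral against the product of $P_s$ and the first measure in \eqref{eq:bulk}. Its integrand is uniformly bounded, because $\cosh(t_j-s)\cosh(t-s)\le\cosh(t-t_j)$ when $s$ separates $t$ from $t_j$. Weak convergence gives, in the bulk,
\[
\frac{I(s)}{h(s)\Psi(s)}\to\frac2{\pi^2}\int_0^\infty\frac{u(1-\sech u)}{\sinh u}\,du=\frac14 .
\]
By \eqref{eq:taper}, $I(s)\sim\lambda h(s)^2(Y-s)/\pi$ and $\Psi(s)^2\sim16\lambda(Y-s)I(s)/\pi$.

On the other hand, \eqref{eq:bulk}, \eqref{eq:balance} and \eqref{eq:small} give
\[
I(s)-I(s+1)=\{\lambda/\pi+o(1)\}h(s)^2+O\{e^{-s/3}h(s)\Psi(s)\}.
\]
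Therefore, in the bulk,
\[
\log\frac{I(s)}{I(s+1)}=\frac{1+o(1)}{Y-s}+O(e^{-s/3}).
\]
Multiply $g$ by a constant so that $\Psi(Y/2)=1/2$. This changes neither the nodes nor $\widetilde\nu$. Summing the last display, and using the Lipschitz bound near the endpoints, we obtain
\begin{equation}\label{eq:profile}
\begin{gathered}
\Psi(Yx)\to1-x\ \text{ locally uniformly on }(0,1),\\
c\le\Psi\le C\ \text{ on }[t_0,Y/2],\qquad
\Psi(t)\le C\Psi(s)\ \text{ for }Y/2\le s\le t\le Y .
\end{gathered}
\end{equation}

\subsection{Convergence of the eigenvalues}
For a function $\phi$ on the nodes, \eqref{eq:super} gives
\begin{align*}
\cE(\phi)&:=\langle\Psi\phi,\Psi\phi-\cK(\Psi\phi)\rangle_{L^2(\widetilde\nu)}\\
&=\frac12\iint\sech(t-s)\Psi(t)\Psi(s)\{\phi(t)-\phi(s)\}^2\,d\widetilde\nu\,d\widetilde\nu+\int\phi^2\Psi\,\cK\zeta\,d\widetilde\nu .
\end{align*}
The numbers $1-\kappa_{n,k}$ are the eigenvalues of $\cE$ relative to $\int\phi^2\Psi^2d\widetilde\nu$. Both terms of $\cE$ are nonnegative, so relative errors of order $o(1)$ now suffice.

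The limiting problem has the forms
\[
\cE_\infty(F)=\frac{\pi^2}8\int_0^1(1-x)^2F'(x)^2\,dx,\qquad\|F\|_*^2=\int_0^1(1-x)^2F(x)^2\,dx,\qquad F(0)=0 .
\]
Up to the factor $\pi^2/8$, this is the radial Dirichlet problem on the unit ball of $\mathbb R^3$, with radius $1-x$. Its eigenvalues are $\pi^4k^2/8$, and $C_c^\infty(0,1)$ is dense in its form domain.

\emph{Upper bound.} Take $\phi(t)=F(t/Y)$ with $F\in C_c^\infty(0,1)$. On the support of $\phi$, \eqref{eq:taper} gives $h=O(1/Y)$. Nodes above $t/2$ contribute $o(Y^{-2})$ to $\cK\zeta(t)$, by \eqref{eq:slow} and \eqref{eq:small}. Nodes below $t/2$ contribute at most $2e^{-t/2}\Psi(t/2)$, because $\zeta(t_j)\le\Gamma_j$. The second term of $\cE$ is therefore $o(1/Y)$. For the first term use \eqref{eq:bulk}, \eqref{eq:profile} and $\int u^2\sech u\,du=\pi^3/4$. We obtain
\[
\pi Y\cE(\phi)\to\cE_\infty(F),\qquad\frac\pi Y\int\phi^2\Psi^2\,d\widetilde\nu\to\|F\|_*^2 .
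\]
The min--max principle gives $\limsup Y^2(1-\kappa_{n,k})\le\pi^4k^2/8$.

\emph{Compactness.} Partition $[t_0,Y]$ into consecutive blocks $\mathcal B_i$ with lengths between $D$ and $2D$. For a large fixed $D$, \eqref{eq:bulk} gives $c\le\widetilde\nu(\mathcal B_i)\le C$.

We claim that $\cK\zeta\ge c$ on $\mathcal B_1$. Otherwise, along a subsequence, $\cK\zeta\to0$ locally uniformly and $\Psi$ converges to a bounded positive function $\Psi_\infty$. By \eqref{eq:super} and the untranslated limit of $\widetilde\nu$,
\[
\Psi_\infty(t)\le\frac1\pi\int_{t_0}^\infty\sech(t-s)\Psi_\infty(s)\,ds .
\]
Iteration bounds $\Psi_\infty(t)$ by a constant times the probability that the random walk never leaves $[t_0,\infty)$. That probability is zero, a contradiction.

Let $\bar\phi_i$ be the $\widetilde\nu$-mean of $\phi$ on $\mathcal B_i$, and let $\Psi_i$ be a value of $\Psi$ there. Keeping only pairs in the same or adjacent blocks, we find
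\[
\cE(\phi)\ge c\Bigl[\bar\phi_1^2+\sum_i\Psi_i^2\int_{\mathcal B_i}(\phi-\bar\phi_i)^2\,d\widetilde\nu+\sum_i\Psi_i^2(\bar\phi_{i+1}-\bar\phi_i)^2\Bigr].
\]
Suppose that $\cE(\phi)=O(1/Y)$. The Cauchy--Schwarz inequality and \eqref{eq:profile} give $\Psi_i^2\bar\phi_i^2\le Ci/Y$ for all $i$. Thus end zones of length $\varepsilon Y$ contribute $O(\varepsilon Y)$ to $\int\phi^2\Psi^2d\widetilde\nu$. The linear interpolants of the block means, rescaled to $(0,1)$, are bounded in $H^1_{\mathrm{loc}}$. Along a subsequence they converge locally uniformly to a function $F$ with $F(0+)=0$, and $(\pi/Y)\int\phi^2\Psi^2d\widetilde\nu\to\|F\|_*^2$.

\emph{Lower bound.} We use the difference-quotient argument of \cite{BBM2001}. Let $t(v)$ be the nondecreasing map that sends $dv/\pi$ on $(0,\pi\widetilde\nu(\mathbb R))$ to $\widetilde\nu$. By \eqref{eq:bulk}, $t(Yx)/Y\to x$ and $t(Yx+u)-t(Yx)\to u$, locally uniformly in $x\in(0,1)$ and $u\in\mathbb R$. Hence $F_n(x)=\phi\{t(Yx)\}$ converges to $F$ in $L^2_{\mathrm{loc}}$. For every $\varepsilon>0$,
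\[
\pi Y\cE(\phi)\ge\frac{1-o(1)}{2\pi}\int_{|u|\le1/\varepsilon}\sech u\int_\varepsilon^{1-\varepsilon}(1-x)^2\,Y^2\{F_n(x+u/Y)-F_n(x)\}^2\,dx\,du .
\]
For each $u$, the difference quotients converge to $uF'$ as distributions. Weak lower semicontinuity and Fatou's lemma, followed by $\varepsilon\to0$, give $\liminf\pi Y\cE(\phi)\ge\cE_\infty(F)$.

Apply these conclusions to the first $k$ eigenfunctions and their linear combinations, normalized by $(\pi/Y)\int\phi^2\Psi^2d\widetilde\nu=1$. The upper bound shows that their energies are $O(1/Y)$. Their limits span a $k$-dimensional space on which $\cE_\infty(F)\le\|F\|_*^2\liminf Y^2(1-\kappa_{n,k})$. The min--max principle gives $\liminf Y^2(1-\kappa_{n,k})\ge\pi^4k^2/8$, which completes the proof of \eqref{eq:two}. \qed

\end{document}
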